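# Improved Approximations for the Discrete Time-Cost Tradeoff Problem: Exact Budgets, Stretched Time Lags, and Bounded Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Budget Problem asks for a shortest schedule of a project whose activities can be accelerated, in discrete steps, at total cost at most $B$. Skutella's algorithm has performance guarantee $O(\log\ell)$, where $\ell$ is the ratio of the longest to the shortest non-zero duration. For $n$ activities this yields $O(\log n)$. We give a deterministic polynomial-time algorithm with guarantee $O(\log\log\kappa)$ for arbitrary durations and costs. Here $\kappa\ge4$ is any given upper bound on the number of activities that some optimal solution shortens. The algorithm also handles feasible instances with maximal time lags between events. It keeps the budget and the guarantee, and stretches the lags by at most $(\log\kappa)^{O(1)}$.

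If no activity can be shortened by more than a factor $\rho$, a second algorithm keeps the budget and achieves the factor $\rho\ln\rho/(\rho-1)$, up to an additive term bounded by the longest duration. For arbitrary projects and $0<\varepsilon\le1$, it achieves $\ln(1/\varepsilon)+O(1)$ at cost $(1+\varepsilon)B$. It stretches time lags, if there are any, by at most $\rho$ and $1+1/\varepsilon$, respectively. Assuming the Unique Games Conjecture and $P\ne NP$, this second algorithm is optimal apart from the additive term.

**key words:** time-cost tradeoff, approximation algorithm, time lags, bicriteria optimization, hardness of approximation

## 1 Introduction

A *discrete project* is described by an *edge diagram*, a directed acyclic graph with a single source $s$ and a single sink $s'$. Its vertices are *events*, and its edges $j=(u_j,v_j)\in J$ are *activities*. Every activity has an explicit finite list of durations, with a cost $c_j(x)$ for each duration $x$. All numbers are non-negative rationals, and we may assume that shorter durations are strictly more expensive. We write $h_j$ and $k_j$ for the shortest and the longest duration of $j$. A pure precedence constraint is a *dummy edge*, whose only duration is $0$.

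A *realization* $x$ selects a duration $x_j$ for every activity. It costs $c(x)=\sum_jc_j(x_j)$, and it *shortens* $j$ if $x_j<k_j$. A *schedule* for $x$ assigns a time $\pi(v)$ to every event such that $\pi(v_j)-\pi(u_j)\ge x_j$ for all $j$. Its *length* is $\pi(s')-\pi(s)$.

We also admit *maximal time lags*, as in the generalized precedence relations of Elmaghraby and Kamburowski (1992). A time lag consists of two events $u,v$ and a number $b\ge0$, and asks for $\pi(v)-\pi(u)\le b$. A schedule has *stretch* at most $\Lambda$ if $\pi(v)-\pi(u)\le\Lambda b$ for every time lag.

> BUDGET PROBLEM: Given a budget $B$, find a realization of cost at most $B$ and a schedule for it that obeys all time lags and has minimum length.

We assume throughout that a feasible solution exists, and denote the minimum length by $T^*$. Without time lags this is the classical problem, and all statements about stretch can be ignored.

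The classical problem with linear costs was solved by Fulkerson (1961) and Kelley (1961). The discrete problem is $NP$-hard (De et al., 1997). Skutella (1998) obtained the performance guarantee $\frac32\lfloor\log_2\ell\rfloor+3$, which to our knowledge is the best published bound. Since durations below $T^*/|J|$ can be disregarded, it implies the guarantee $O(\log|J|)$.

For $\beta>1$, Skutella also found realizations of cost $\beta B$ and length $\beta T^*/(\beta-1)$. By rounding at a random threshold he obtained expected cost $B/(1-\gamma)$ and expected length $\alpha(\gamma)T^*$, where

$$\alpha(\gamma):=\frac{\ln(1/\gamma)}{1-\gamma}\qquad(0<\gamma<1).$$

He pointed out that this does not provide a single realization meeting both bounds.

Later work has concentrated on the Deadline Problem, in which the length is fixed and the cost is minimized. Svensson (2013) excluded constant guarantees for it under the Unique Games Conjecture, and Daboul, Held, and Vygen (2020) studied projects of bounded depth. Activities that can be shortened by a fixed factor were considered by Hambrusch and Tu (1997).

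We obtain three results.

* **A doubly logarithmic guarantee (Theorem 4.1).** Let $\kappa\ge4$ be a given bound on the number of activities that some optimal solution shortens. We deterministically find a solution of cost at most $B$, length $O(\log\log\kappa)\,T^*$, and stretch $(\log\kappa)^{O(1)}$. For the classical problem this improves $O(\log|J|)$ exponentially. We know of no earlier guarantee of this kind for projects with time lags.
* **Guarantees that depend on neither $\ell$ nor $|J|$ (Theorem 3.2).** Suppose that $k_j\le\rho h_j$ for all $j$ and that we may spend $\beta B$. Either $\rho=\infty$ or $\beta=1$ is allowed, but not both. With $\gamma=1-(1-1/\rho)/\beta$, we deterministically reach stretch $1/\gamma$ and length $\alpha(\gamma)T^*+(1-\gamma)k^*$. Here $k^*\le T^*$ is the longest duration used by an optimal solution.
* **Matching lower bounds (Theorem 7.1).** Assuming the Unique Games Conjecture and $P\ne NP$, neither the factor $\alpha(\gamma)$ nor the stretch $1/\gamma$ can be improved, for any such $\rho$ and $\beta$.

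The constants and the running time in Theorem 4.1 are large, and for small $\ell$ Skutella's bound remains the better one.

Section 2 introduces potentials, and Section 3 rounds the linear relaxation with a sliding threshold. Section 4 reduces Theorem 4.1 to a statement about quasi-metrics. To prove that statement we build a stronger relaxation in Section 5 and round it in Section 6. Section 7 contains the lower bounds.

## 2 Schedules and Potentials

A *quasi-metric* on a finite set $V$ is a function $d:V\times V\to\mathbb R_+$ that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. We write $\|d\|$ for its largest value.

A *potential* is a function $\pi:V\to\mathbb R$. Its *range* is $\|\pi\|=\max\pi-\min\pi$. For a pair $e=(u,v)$ we put $\Delta_e\pi=\pi(v)-\pi(u)$. Let

$$Q(d):=\{\pi\mid \pi(v)-\pi(u)\le d(u,v)\text{ for all }u,v\}.$$

We use the same symbol for potentials on a subset of $V$. Clearly $Q(d)+Q(d')\subseteq Q(d+d')$. If $\pi\in Q(d)$ and $\varphi$ is non-decreasing and $\Lambda$-Lipschitz, then $\varphi\circ\pi\in Q(\Lambda d)$.

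**Lemma 2.1.** *Let $Y\subseteq X$, let $\pi\in Q(d)$ be defined on $Y$, and let $g\in Q(d)$ be defined on $X$. If $|\pi-g|\le\eta$ on $Y$, then $\pi$ extends to a member of $Q(d)$ on $X$ with $|\pi-g|\le\eta$.*

*Proof.* Take $v\mapsto\min\{g(v)+\eta,\ \min_{u\in Y}(\pi(u)+d(u,v))\}$. This is a minimum of members of $Q(d)$, and it agrees with $\pi$ on $Y$. Moreover, $\pi(u)+d(u,v)\ge g(u)-\eta+d(u,v)\ge g(v)-\eta$. □

With a constant $g$, the lemma extends a potential without increasing its range.

For a project and $T\ge0$, let $d_T$ be the largest quasi-metric on the events such that

* $d_T(v_j,u_j)=0$ for every activity,
* $d_T(u,v)\le b$ for every time lag, and
* $d_T(s,s')\le T$.

It is given by shortest paths, and $\|d_T\|\le T$. Every schedule of length at most $T$ that obeys the time lags lies in $Q(d_T)$. Conversely, a member of $Q(\Lambda d_T)$ is non-decreasing along the edges, has stretch at most $\Lambda$, and its length equals its range.

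Given a realization and $\Lambda$, a shortest schedule of stretch at most $\Lambda$ can be found by linear programming. Hence our algorithms only have to compute a realization for which a good schedule exists. For the same reason they may try polynomially many values of an unknown parameter and keep the best admissible outcome.

An *item* is a pair $e=(u,v)$ with a duration $k_e>0$ and a weight $w_e\ge0$. A potential $\pi$ *serves* $e$ if $\Delta_e\pi\ge k_e$. The weight stands for the money saved by leaving this much time between $u$ and $v$.

## 3 Rounding the Linear Relaxation

Skutella's randomized algorithm uses one threshold for all activities. We keep the distribution of the threshold but let it slide along the time axis. Each activity still sees a uniformly distributed threshold. The schedule as a whole sees every threshold, so its length is bounded in every outcome.

**Lemma 3.1.** *Let $0<\gamma<1$ be rational, and let $\pi\in Q(d)$ have range at most $T$, where $T>0$. Let $E$ be a set of items with $k_e\le\hat k$ and $y_e:=\Delta_e\pi/k_e\in[0,1]$. In polynomial time one can find $S\subseteq E$ with*

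$$w(E\setminus S)\le\sum_{e\in E}w_e\frac{1-y_e}{1-\gamma}$$

*such that $S$ is served by a potential $\pi'\in Q(d/\gamma)$ of range at most $\alpha(\gamma)T+(1-\gamma)\hat k$. Moreover, $\pi'(v)-\pi'(u)\ge\pi(v)-\pi(u)$ whenever $\pi(v)\ge\pi(u)$.*

*Proof.* For $\xi\in[0,1)$ let

$$\mu(t):=\gamma+(1-\gamma)\operatorname{frac}(t/T+\xi),$$

and let $S$ consist of the items $e=(u,v)$ with $y_e\ge\mu(\pi(v))$. If $\xi$ is uniformly distributed, then $\mu(\pi(v))$ is uniform in $[\gamma,1)$. Hence $e\notin S$ with probability at most $(1-y_e)/(1-\gamma)$. The values of $\xi$ with $e\in S$ form a circular arc. We can therefore enumerate all outcomes and take the best.

Call $t_0$ a *reset* if $\mu(t_0)=\gamma$. Put $f(t)=1/\gamma$ if $t\in[t_0-\gamma\hat k,t_0]$ for some reset $t_0$, and $f(t)=1/\mu(t)$ otherwise. Define $\pi'(v)=\int_0^{\pi(v)}f$. Since $1\le f\le1/\gamma$, we have $\pi'\in Q(d/\gamma)$, and no non-negative difference shrinks. The integral of $1/\mu$ over one period is $\alpha(\gamma)T$. That of $f$ is larger by at most $(1/\gamma-1)\gamma\hat k$. This bounds the range.

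Let $e=(u,v)\in S$, and let $t_0$ be the last reset with $t_0\le\pi(v)$. If $\pi(u)\le t_0-\gamma\hat k$, then $\Delta_e\pi'\ge\hat k\ge k_e$. Otherwise $f\ge1/\mu(\pi(v))$ on the whole interval $[\pi(u),\pi(v)]$, and $\Delta_e\pi'\ge y_ek_e/\mu(\pi(v))\ge k_e$. □

Let $\rho>1$ be rational or infinite, let $\beta\ge1$ be rational, and assume $(\rho,\beta)\ne(\infty,1)$. Then

$$\gamma:=1-\frac{1-1/\rho}{\beta}\in(0,1).\tag{3.1}$$

A project has *compression at most $\rho$* if $k_j\le\rho h_j$ for all $j$. For $\rho=\infty$ this is no restriction.

**Theorem 3.2.** *For feasible instances of compression at most $\rho$, one can deterministically compute in polynomial time a realization of cost at most $\beta B$ and a schedule of stretch at most $1/\gamma$ whose length is at most*

$$\alpha(\gamma)T^*+(1-\gamma)k^*\le\big(\alpha(\gamma)+1-\gamma\big)T^*.$$

*Here $k^*$ is the longest duration used by an optimal solution.*

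*Proof.* Guess $k^*$ and delete all longer durations. Let $\tilde c_j$ be the lower convex envelope of the remaining alternatives of $j$, continued as a constant to the right. Minimize $T=\pi(s')-\pi(s)$ subject to the time lags, $\Delta_j\pi\ge h_j$ for all $j$, and $\sum_j\tilde c_j(\Delta_j\pi)\le B$. This is a linear program, and its value satisfies $T\le T^*$.

If $\Delta_j\pi$ is a vertex of the envelope, give $j$ that duration. If it lies beyond the last vertex, give $j$ the last one. If $T=0$, this settles all activities.

In the remaining case, $\Delta_j\pi$ lies strictly between two consecutive vertices $h<k$. Create an item of duration $k$ and weight $w=c_j(h)-c_j(k)$. The relaxation pays $c_j(k)+w(k-\Delta_j\pi)/(k-h)$ for this activity, and

$$\frac{1-\Delta_j\pi/k}{1-\gamma}=\frac{1-h/k}{1-\gamma}\cdot\frac{k-\Delta_j\pi}{k-h}\le\beta\,\frac{k-\Delta_j\pi}{k-h}.$$

Apply Lemma 3.1 with $d=d_T$ and $\hat k=k^*$. Choose duration $k$ for the items in $S$ and $h$ for the others. The cost is at most $\beta B$, and $\pi'$ is a schedule with the stated properties. □

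For the exact budget we have $\gamma=1/\rho$ and $\alpha(\gamma)=\rho\ln\rho/(\rho-1)$, whereas rounding all durations up gives the factor $\rho$. For arbitrary projects and $\beta=1+\varepsilon$ we have $\alpha(\gamma)=(1+\varepsilon)\ln(1+1/\varepsilon)$, whereas a fixed threshold gives $1+1/\varepsilon$.

## 4 $O(\log\log\kappa)$–Approximations for the Budget Problem

We now turn to the case that Theorem 3.2 leaves out, in which compression is unbounded and the budget must be kept.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm with the following property. Its input is a feasible instance of the Budget Problem and an integer $\kappa\ge4$ such that some optimal solution shortens at most $\kappa$ activities. It returns a realization of cost at most $B$ and a schedule of length $O(\log\log\kappa)\,T^*$ and stretch $(\log\kappa)^{O(1)}$.*

The value $\kappa=\max\{4,|J|\}$ is always admissible, so we assume that $\kappa$ is no larger. Without time lags $\kappa$ need not be known, since we can try all values.

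The main work lies in the following statement about items.

**Proposition 4.2.** *Let $N$ exceed a suitable absolute constant, and put $\lambda=\lceil\log_2N\rceil$. Let $d$ be a quasi-metric on $V$ and let $E$ be a set of items, with $|V|+|E|\le N$. Assume $d(v,u)=0$ and $k_e\ge\|d\|/N$ for every item $e=(u,v)$. Let $W$ be the largest weight served by a member of $Q(d)$.*

*In deterministic time polynomial in $N$ and the input size, one can find $S\subseteq E$ with $w(S)\ge W$ such that $S$ is served by a member of $Q(\lambda^{29}d)$ of range $O(\log\lambda)\|d\|$.*

To derive the theorem, we first dispose of all but $2\kappa$ activities. We then split the remaining durations into bands of polynomially bounded ratio and add up the potentials obtained for the bands.

*Proof of Theorem 4.1.* Let $(x^*,\pi^*)$ be an optimal solution that shortens at most $\kappa$ activities, and let $k^*$ be its longest duration. The length of a shortest schedule for $x^*$ is that of a longest simple path, in which time lags act as edges of non-positive length. Hence $k^*\le T^*\le|J|k^*$. Among polynomially many numbers of the form $2^ik$, with $k$ a duration, we can thus guess $T$ with $T^*\le T\le2T^*$. Put $d=d_T$.

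*Few activities remain.* By linear programming, find $\pi^0\in Q(d)$ with $\Delta_j\pi^0\ge h_j$ for all $j$ and

$$\sum_{j:\,k_j>0}\big(1-\Delta_j\pi^0/k_j\big)^+\le\kappa .$$

The schedule $\pi^*$ shows that this is possible. The set $U=\{j\mid\Delta_j\pi^0<k_j/2\}$ has at most $2\kappa$ elements. Every activity outside $U$ receives its longest duration, for which $2\pi^0$ leaves enough time. Let $V'$ be the set of endpoints of $U$. Let $m$ be the maximum of $4\kappa$ and a large constant, so that $|V'|\le m$.

*Items.* For $j\in U$ and $i\in\mathbb Z$, create an item $(j,i)$ on the pair $(u_j,v_j)$ with duration $2^i$. Its weight is the sum of $c_j(h)-c_j(k)$ over all consecutive durations $h<k$ of $j$ with $2^{i+1}\le k<2^{i+2}$. We keep only items of positive weight.

Let $E^*$ be the set of items $(j,i)$ with $\Delta_j\pi^*\ge2^{i+1}$. On $U$, the realization $x^*$ pays at least $\sum_{j\in U}c_j(h_j)-w(E^*)$.

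Conversely, let $S$ be any set of items. Give $j\in U$ its longest duration that does not exceed the maximum of $h_j$ and the numbers $4\cdot2^i$ with $(j,i)\in S$. This costs at most $\sum_{j\in U}c_j(h_j)-w(S)$ on $U$. Hence the budget is kept if $w(S)\ge w(E^*)$.

*Bands.* For each integral power $a$ of $m$, let $E_a$ be the set of items with duration in $[a,am)$. Then $|E_a|\le m^2$. Let $d_a$ be the largest quasi-metric on $V'$ such that $d_a\le\min\{d,am^2\}$ and $d_a(u,v)=0$ whenever $d(u,v)\le a/m$.

Sort $V'$ by $\pi^*$ and consider the gaps between consecutive values. Replace each gap of size at most $a/m$ by $0$, and each gap larger than $am$ by $am$. The resulting potential lies in $Q(d_a)$. On an item $(j,i)\in E^*\cap E_a$, its difference is at least $\min\{am,\,2^{i+1}-a\}\ge2^i$. So it serves $E^*\cap E_a$.

Apply Proposition 4.2 with $N=2m^2$ to every non-empty band. We get sets $S_a$ with $w(S_a)\ge w(E^*\cap E_a)$. Each $S_a$ is served by some $\pi_a\in Q(\lambda^{29}d_a)$ of range $O(\log\lambda)\|d_a\|$. Let $S$ be the union of these sets. Then $w(S)\ge w(E^*)$.

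For every $z\ge0$,

$$\sum_{a<mz}\min\{z,am^2\}\le5z .$$

Indeed, the terms with $am^2\le z$ sum to at most $2z$, and there are at most three others. Therefore $\sum_ad_a\le5d$ and $\sum_a\|d_a\|\le5T$.

Extend $4\sum_a\pi_a\in Q(20\lambda^{29}d)$ to all events without increasing its range, and add $2\pi^0$. All summands are non-decreasing along the activities, so the result is a schedule for our realization. Its stretch is at most $2+20\lambda^{29}$, and its length is $O(\log\lambda)T$. Since $\lambda=O(\log\kappa)$, the theorem follows. □

## 5 A Stronger Relaxation

This section and the next prove Proposition 4.2.

Suppose that a fractional solution served every item either not at all or to an extent of at least $\lambda^{-O(1)}$. Then Lemma 3.1 would lose only a factor $O(\log\lambda)$. Small fractions can be enlarged by discarding most of the time axis and magnifying the rest, but this may violate the constraints given by $d$.

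We therefore view a fractional solution as the mean of a random potential $t$, and split $t$ relative to a center $o$. The *near part* consists of the time close to $t(o)$, and the *far part* is the remainder. Points that usually stay close to $o$ rarely see the far part, so on such points it can be magnified. The near part is treated at a smaller scale.

The resulting relaxation is in the spirit of lift-and-project methods (Sherali and Adams, 1990). It has to be grown adaptively in order to keep its size polynomial.

*Normalization.* If $\|d\|=0$, then $W=0$ and there is nothing to do. So scale to $\|d\|=1$. Delete all items with $d(e)<k_e$, since no member of $Q(d)$ serves them.

For each remaining item $e=(u,v)$, add a point $v_e$ with $d(u,v_e)=k_e$ and $d(v_e,u)=d(v,v_e)=0$, and close under shortest paths. This changes neither the old distances nor $\|d\|$. Replace $e$ by $(u,v_e)$. A member of any $Q(\Lambda d)$ that serves the new item also serves the old one. An optimal potential extends by placing $v_e$ at distance $k_e$ after $u$ if $e$ is served, and at $u$ otherwise.

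We may thus assume that $|V|\le N$, that $d(e)=k_e\in[1/N,1]$ for all items, and that weight $W$ is served by some $\pi^*\in Q(d)$ with $\Delta_e\pi^*\in\{0,k_e\}$ for all $e$.

*Parameters.* Put $K=\lambda^4$, and let $L$ be the least integer with $(K/2)^L\ge8N^2$. We use without further comment that $N$ is large. In particular,

$$L\le\lambda,\qquad 2^L\le N,\qquad K^L=N^{O(1)},\qquad\Big(\frac K{K-1}\Big)^L\le2 .$$

For an item $e$, let $r_e$ be the integral power of $K$ with $k_e/K^2<r_e\le k_e/K$.

*Trees.* A *tree* consists of nodes and cells. A node has a set of points, a height $H$, a scale $r$, and a magnification $A$. The root has point set $V$, height $L$, and $r=A=1$.

A node of positive height has a list of *cells*. These are non-empty subsets of its point set, and they may overlap. Every cell $C$ has two children, both with point set $C$ and height $H-1$:

* the *near child*, with scale $r/K$ and magnification $AK/(K-1)$;
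* the *far child*, with scale $r$ and magnification $AK$.

Nodes of height $0$ are *leaves*. Note that

$$A/r\le2K^L\ \text{ at every node},\qquad A/r\ge K^L\ \text{ at every leaf}.\tag{5.1}$$

*The linear program of a tree.* Every node has a *record* $(g,p,z)$ of variables. Here $g$ is a potential on its points, $p$ is a quasi-metric on its points, and there is a number $z_e$ for every item whose two endpoints belong to the node. We write $\delta(u,v)=p(u,v)+p(v,u)$. At every node we require

$$p(u,v)-p(v,u)=g(v)-g(u),\qquad0\le z_e\le p(e),\qquad z_e=0\ \text{ if }r<r_e.\tag{5.2}$$

Let $C$ be a cell of the node. Let $(g',p',z')$ and $(g'',p'',z'')$ be the records of its near and far child. On $C$ we require

$$g=g'+g'',\qquad p=p'+p'',\qquad z\le z'+z'',\tag{5.3}$$

$$p''(u,v)\le\frac{d(u,v)}{r\,|C|}\sum_{o\in C}\big(\delta(u,o)+\delta(v,o)\big).\tag{5.4}$$

At the root we require

$$p\le d,\qquad z_e\ge\tfrac78\,p(e).\tag{5.5}$$

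The objective is to maximize $\sum_ew_e\,p(e)/k_e$ at the root.

**Lemma 5.1.** *For every tree, this linear program has value at least $W$.*

*Proof.* We assign a random potential $t\in Q(d)$ to every node, starting with $\pi^*$ at the root. For a cell $C$, choose $o\in C$ and $R\in[r,2r]$ uniformly and independently of everything else. The near child receives

$$t'(v)=\operatorname{median}\{-R,\ t(v)-t(o),\ R\},$$

and the far child receives $t''=t-t'$. Both are non-decreasing $1$-Lipschitz functions of $t(v)$, so both lie in $Q(d)$.

Put $g=\mathbb E\,t$ and $p(u,v)=\mathbb E\,(t(v)-t(u))^+$. Then $\delta(u,v)=\mathbb E\,|t(u)-t(v)|$, and the conditions on $g$ and $p$ in (5.2), (5.3), and (5.5) hold. The difference $t''(v)-t''(u)$ is at most $d(u,v)$. It vanishes unless $|t(u)-t(o)|>r$ or $|t(v)-t(o)|>r$. Markov's inequality now gives (5.4).

It remains to define $z$. Fix an item $e$. At each node containing it, let $X=\Delta_et\ge0$, and let $\chi$ be the indicator of $X>0$. Put $z_e=(\mathbb E Z)^+$, where

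$$Z=\begin{cases}0&\text{if }r<r_e,\\ X-4Hr_e\chi&\text{if }r=r_e,\\ (1-4LH/K)X-4Lr_e\chi&\text{if }r>r_e.\end{cases}$$

Then (5.2) holds. At the root we have $r>r_e$ and $X\in\{0,k_e\}$. Hence $Z\ge(1-8L^2/K)X\ge\frac78X$, which gives (5.5).

For (5.3) it suffices to show $\mathbb E(Z'+Z'')\ge\mathbb EZ$. This is trivial if $r<r_e$.

If $r=r_e$, then $X'\le2R\chi\le4r_e\chi$ and $\chi''\le\chi$. Thus $Z''\ge Z$, while $Z'=0$.

If $r>r_e$, both children have scale at least $r_e$, and so

$$Z'+Z''\ge\Big(1-\frac{4L(H-1)}K\Big)X-4Lr_e(\chi'+\chi'').$$

Let $e=(u,v)$. Both $X'$ and $X''$ can be positive only if $R$ or $-R$ lies in $[t(u)-t(o),\,t(v)-t(o)]$. Given $t$ and $o$, this has probability at most $X/r$. Hence $\mathbb E(\chi'+\chi'')\le\mathbb E(\chi+X/r)$. The claim follows from $r_e/r\le1/K$. □

Constraint (5.4) is useful only if the cells are small with respect to $\delta$, and $\delta$ depends on the solution. Algorithm GROW in Figure 1 resolves this circularity. It averages the solutions of many rounds and splits a cell whenever the accumulated distances make it too wide. The splitting rule is modeled on sparse neighborhood covers (Awerbuch and Peleg, 1990) and their maintenance under growing distances (Chuzhoy, 2021).

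From now on, *distance* and *diameter* at a node refer to $A\delta$, where $\delta$ belongs to the stored record.

We control the size of the tree by a notion of *mass*. A pair consisting of a leaf and one of its points has mass

$$\prod_{C'}(1+1/L)^{\lfloor\log_2|C'|\rfloor},$$

where $C'$ runs over the $L$ cells above the leaf. For a cell $C$ and $Y\subseteq C$, let $\operatorname{mass}(Y)$ be the total mass of the pairs whose leaf lies below $C$ and whose point lies in $Y$.

> **Input:** quasi-metric $d$, items $E$.
> **Output:** a tree with stored records.
>
> Start with the tree in which every node of positive height has the single cell $V$, and store zero records. Repeat the following $M=4K^{L+2}$ times.
>
> 1) Solve the linear program of the current tree. Add $1/M$ times the solution to the stored records.
>
> 2) While some cell $C$ of a node of scale $r$ has diameter greater than $r/K^2$, split it:
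>    * Take two points of $C$ at distance greater than $r/K^2$. Let $a$ be one of them whose ball of radius $r/(2K^2)$ contains at most half of $C$.
>    * Let $Y_i$ be the set of points of $C$ within distance $ir/K^3$ of $a$. Take the least $i\ge0$ with $\operatorname{mass}(Y_{i+1})\le(1+1/L)\operatorname{mass}(Y_i)$.
>    * Replace $C$ by the two cells $Y_{i+1}$ and $C\setminus Y_i$. Each receives a copy of everything below $C$, with all point sets, cells, and stored records restricted to it. Empty cells are dropped together with their descendants.

*Figure 1: Algorithm GROW.*

**Lemma 5.2.** *Algorithm GROW runs in polynomial time. The records it returns satisfy (5.2), (5.3), and (5.5), and have objective value at least $W$. Moreover:*

*a) At a node of positive height, every non-empty set of points of diameter at most $r/K^3$ lies in a cell.*

*b) At every far child, $Ap\le d/32$.*

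*Proof.* Conditions (5.2) and (5.3) are preserved under addition and restriction. The final root record is an average of $M$ optimal root records. It therefore satisfies (5.5), and it has value at least $W$ by Lemma 5.1.

Property a) holds initially. It survives step 1, which only increases distances, and it survives restriction. When $C$ is split, a subset of diameter at most $r/K^3$ either misses $Y_i$ or lies in $Y_{i+1}$. So a) holds at all times. In particular, every point of a cell belongs to some leaf below that cell.

The initial total mass is at most $2^L\cdot N\cdot N^2\le N^4$. We show inductively that a split does not increase it. The point $a$ exists because the two balls are disjoint. Since $\operatorname{mass}(Y_0)\ge1$ and $(1+1/L)^{4L\lambda}\ge N^4$, the chosen index satisfies $i+1\le4L\lambda\le K/2$. Hence $|Y_{i+1}|\le|C|/2$, and the copy below $Y_{i+1}$ has mass at most

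$$\frac{\operatorname{mass}(Y_{i+1})}{1+1/L}\le\operatorname{mass}(Y_i).$$

The other copy has mass at most $\operatorname{mass}(C\setminus Y_i)$. This proves the claim.

Consequently there are never more than $N^4$ leaves or $LN^4$ cells. Every split increases the number of cells, so the running time is polynomial.

For b), consider a final cell $C$ of a node with scale $r$ and magnification $A$. Let $C_1\supseteq\dots\supseteq C_M\supseteq C$ be the cells in rounds $1,\dots,M$ from which $C$ arises by splitting and copying. Let $\delta_\tau$ be the amount added to $\delta$ in round $\tau$ at the node that owns $C_\tau$. All solutions satisfy $p\le1$. Hence (5.1) gives $A\delta_\tau\le2A/M\le r/K^2$.

Before round $\tau$, the cell $C_\tau$ has diameter at most $r/K^2$. Therefore

$$\sum_{\tau'\le\tau}A\,\delta_{\tau'}(u,o)\le\frac{2r}{K^2}\qquad\text{for }u\in C,\ o\in C_\tau .$$

Number the points $o_1,o_2,\dots$ of $C_1$ so that those remaining longest come first. If $o_i\in C_\tau$, then $|C_\tau|\ge i$. For $u\in C$ it follows that

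$$\sum_\tau\frac1{|C_\tau|}\sum_{o\in C_\tau}A\,\delta_\tau(u,o)\le\sum_{i\le N}\frac1i\cdot\frac{2r}{K^2}\le\frac{2\lambda r}{K^2}.$$

Now sum (5.4) over all rounds. The stored record of the far child of $C$ satisfies $AKp''\le4\lambda d/K\le d/32$. □

## 6 Rounding the Stronger Relaxation

Fix the output of GROW. Let $(g^0,p^0,z^0)$ be the root record, and define the quasi-metric $\bar d=p^0+d/32$. The inequality $Ap\le\bar d$ holds at the root and at all far children. Passing to a near child increases $Ap$ by a factor of at most $K/(K-1)$. Hence at every node

$$Ap\le2\bar d\qquad\text{and}\qquad Ag\in Q(2\bar d).\tag{6.1}$$

For an item $e=(u,v)$ we have $\bar d(v,u)=0$. Thus $\Delta_eg=p(e)=\delta(u,v)$ at every node containing $e$.

Throughout this section let

$$\varepsilon=\frac1{6\lambda},\qquad\theta_e=\frac{k_e}{K^7},\qquad\zeta_e=\frac{Nk_e}{K^L}.$$

The *credit* $\langle\pi\rangle_e$ of a potential on an item is $\Delta_e\pi$ if $\Delta_e\pi\ge\theta_e$, and $0$ otherwise. Our aim is a potential with large credit.

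Averaging two potentials may push their differences below $\theta_e$. We alternate between them in thin layers instead. This is a discrete form of the laminates used in the calculus of variations (see Müller, 1999).

**Lemma 6.1.** *Let $\pi',\pi''\in Q(4\bar d)$ be defined on a set $X$, and let $\sigma>0$. Let $f_e\ge0$ be numbers on the items inside $X$, with $\theta_e\le\varepsilon\sigma$ whenever $f_e>0$. In polynomial time one can find $\pi\in Q(4\bar d)$ on $X$ with*

$$\Big|\pi-\big(1-\tfrac1K\big)\pi'-\tfrac1K\pi''\Big|\le\sigma$$

*and*

$$\sum_ef_e\langle\pi\rangle_e\ge(1-\varepsilon)\sum_ef_e\Big(\big(1-\tfrac1K\big)\langle\pi'\rangle_e+\tfrac1K\langle\pi''\rangle_e\Big).$$

*Proof.* Choose $\xi$ uniformly in $[0,K\sigma)$. Let $I=\xi+[0,\sigma]+K\sigma\mathbb Z$ and $\Psi(y)=\int_0^y\mathbf 1_I$. Put

$$\pi=\pi'+\Psi(\pi''-\pi').$$

The first inequality follows from $|\Psi(y)-y/K|\le\sigma$. Since $\Psi$ is non-decreasing and $1$-Lipschitz, every difference of $\pi$ lies between the corresponding differences of $\pi'$ and $\pi''$. Hence $\pi\in Q(4\bar d)$.

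We prove the second inequality in expectation, item by item. Let $f_e>0$, and write $x'=\Delta_e\pi'\ge0$ and $x''=\Delta_e\pi''\ge0$. Then $\mathbb E\,\Delta_e\pi=(1-1/K)x'+x''/K$. This settles the case $x',x''\ge\theta_e$. The case $x',x''<\theta_e$ is trivial.

Let $x'<\theta_e\le x''$, and let $y$ be the value of $\pi''-\pi'$ at the tail of $e$. Then

$$\Delta_e\pi=x'+\big|I\cap[y,y+x''-x']\big|\ \ge\ Y:=\big|I\cap[y,y+x'']\big|,$$

and $\mathbb EY=x''/K$. If $Y<\theta_e$, the interval $[y,y+x'']$ neither contains a component of $I$ nor lies in one. It then meets $I$ in at most two pieces, one at each end, both shorter than $\theta_e$. The left and the right endpoints of the components each have density $1/(K\sigma)$. Therefore

$$\mathbb E\big[Y\,\mathbf 1_{Y<\theta_e}\big]\le\frac2{K\sigma}\int_0^{\theta_e}z\,dz=\frac{\theta_e^2}{K\sigma}\le\frac{\varepsilon x''}K,$$

and $\mathbb E\langle\pi\rangle_e\ge(1-\varepsilon)x''/K$.

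If $x''<\theta_e\le x'$, then $\Delta_e\pi\ge|[y-x',y]\setminus I|$. The same argument for the complement of $I$ gives

$$\mathbb E\langle\pi\rangle_e\ge\big(1-\tfrac1K\big)x'-\frac{\theta_e^2}{K\sigma}\ge(1-\varepsilon)\big(1-\tfrac1K\big)x'.$$

Finally, each $\pi(v)$ is a continuous piecewise linear function of $\xi$ with a constant number of pieces. So $\sum_ef_e\langle\pi\rangle_e$ is upper semicontinuous and piecewise linear with polynomially many pieces. We take its best breakpoint. □

The next lemma works upwards through the tree. At each node it separates the items into clusters by ball growing (Awerbuch, 1985; Leighton and Rao, 1999).

**Lemma 6.2.** *Consider a node with parameters $H,r,A$ and record $(g,p,z)$, and put $\eta=r/K^4$. Let $X$ be a set of its points, and let $f_e\ge0$ be numbers on the items inside $X$. In polynomial time one can find $\pi\in Q(4\bar d)$ on $X$ with $|\pi-Ag|\le\eta$ and*

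$$\sum_ef_e\langle\pi\rangle_e\ge(1-\varepsilon)^{2H}A\sum_ef_e\big(z_e-2^H\zeta_e\big)^+ .$$

*Proof.* We use induction on $H$. Put $\omega_e=f_e(z_e-2^H\zeta_e)^+$, and disregard all items with $\omega_e=0$. By (5.2), the other items satisfy $r\ge r_e>k_e/K^2$. Hence

$$\theta_e<\eta/K\le\varepsilon\eta/2.\tag{6.2}$$

At a leaf, take $\pi=Ag$. By (5.1) and $k_e\ge1/N$, every item under consideration satisfies

$$\Delta_e\pi\ge Az_e>A\zeta_e\ge rNk_e\ge r>\theta_e .$$

So its credit is at least $Az_e$.

Now let $H>0$. Call an item *long* if $Ap(e)\ge2\eta/\varepsilon$, and *short* otherwise. If $e$ is long, every $\pi$ with $|\pi-Ag|\le\eta$ satisfies $\Delta_e\pi\ge(1-\varepsilon)Ap(e)\ge\theta_e$. Long items therefore receive enough credit automatically.

*Clusters.* Take a remaining short item with the largest $\omega_e$, and let $a$ be its tail. Let $F_i$ be the set of remaining short items whose tail is within distance $6i\eta/\varepsilon$ of $a$. Choose the least $i\ge0$ with $\omega(F_{i+1})\le(1+\varepsilon)\,\omega(F_i)$. Since $\omega(F_i)\le N\omega(F_0)$, we have $i\le\lambda/\varepsilon$.

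The endpoints of the items in $F_i$ form a *cluster*, and these items are *retained*. Remove $F_{i+1}$, and repeat until no short item is left.

The retained items carry at least a fraction $1-\varepsilon$ of the $\omega$-weight of the short items. The endpoints of a short item are at distance less than $2\eta/\varepsilon$. Hence different clusters are at distance at least $2\eta$, and every cluster has diameter at most

$$12(\lambda/\varepsilon+1)\,\eta/\varepsilon\le K\eta=r/K^3 .$$

*Inside a cluster.* By Lemma 5.2 a), the cluster lies in a cell. Apply the induction hypothesis to both children of this cell, using the cluster as point set and the numbers $f_e$ of its retained items. Combine the two results by Lemma 6.1 with $\sigma=\eta/2$, which (6.2) permits.

The magnifications $A',A''$ of the children satisfy $(1-1/K)A'=A''/K=A$. By (5.3), the combined potential differs from $Ag$ by at most $\eta/K+\eta/K+\eta/2\le\eta$. Also,

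$$(z'_e-2^{H-1}\zeta_e)^++(z''_e-2^{H-1}\zeta_e)^+\ge(z_e-2^H\zeta_e)^+ .$$

So the weighted credit of the retained items is at least $(1-\varepsilon)^{2H-1}A\,\omega(F_i)$.

*Between clusters.* We have now defined $\pi$ on the union of the clusters. For $u$ and $v$ in different clusters, (5.2) and (6.1) give

$$\pi(v)-\pi(u)\le A\big(g(v)-g(u)\big)+2\eta\le A\big(p(u,v)-p(v,u)\big)+A\delta(u,v)=2Ap(u,v)\le4\bar d(u,v).$$

Thus $\pi\in Q(4\bar d)$, and Lemma 2.1 extends it to $X$ within distance $\eta$ of $Ag$. Adding the credits of the long and the retained items proves the inequality.

The clusters of one call are disjoint. Hence there are at most $2^{L+1}N$ recursive calls in total. □

*Proof of Proposition 4.2.* Put $y_e=p^0(e)/k_e\in[0,1]$. Then $\sum_ew_ey_e\ge W$. We divide the items into three groups. From each group we select weight at least equal to its share of this sum.

*Items with $y_e>1/32$.* Select all of them. They are served by $32g^0\in Q(32d)$.

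*Items with $y_e<1/N$.* Select a heaviest one, say $e=(u,v)$. This suffices because there are at most $N$ items. It is served by $d(u,\cdot)\in Q(d)$.

*The set $E'$ of all other items.* Apply Lemma 6.2 at the root, with $f_e=w_e/k_e$ on $E'$ and $f_e=0$ elsewhere. The choice of $L$ gives $2^L\zeta_e\le k_e/(8N)$. By (5.5), therefore, $z^0_e-2^L\zeta_e\ge\frac34k_ey_e$ on $E'$. As $(1-\varepsilon)^{2L}\ge\frac23$, we obtain $\pi\in Q(4\bar d)$ with

$$\sum_{e\in E'}w_e\langle\pi\rangle_e/k_e\ge\tfrac12\sum_{e\in E'}w_ey_e .$$

On $E'$ we have $\Delta_e\pi\le4\bar d(e)\le k_e/4$. Let $E''\subseteq E'$ be the set of items with positive credit. Put $\hat y_e=4\Delta_e\pi/k_e$ and $\gamma=2/K^7$. Then $2\gamma\le\hat y_e\le1$ on $E''$, and

$$\sum_{e\in E''}w_e\hat y_e\ge2\sum_{e\in E'}w_ey_e .$$

Apply Lemma 3.1 to $4\pi\in Q(17d)$ and $E''$, with $T=17$ and $\hat k=1$. It selects weight at least

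$$\sum_{e\in E''}w_e\frac{\hat y_e-\gamma}{1-\gamma}\ge\frac12\sum_{e\in E''}w_e\hat y_e\ge\sum_{e\in E'}w_ey_e .$$

The selected items are served by a member of $Q(9K^7d)$ of range at most $17\alpha(\gamma)+1$.

All three potentials are non-decreasing along every item, so their sum serves all selected items. It lies in $Q((33+9\lambda^{28})d)\subseteq Q(\lambda^{29}d)$, and its range is at most $34+17\alpha(\gamma)=O(\log\lambda)$. □

## 7 The Approximability of Projects with Bounded Compression

We finally show that Theorem 3.2 is tight. The notation of this section is independent of Sections 5 and 6.

A *unique game* is a loopless multigraph in which every edge carries a bijection between the labels $\{1,\dots,R\}$ of its two ends. Its value is the largest fraction of edges whose bijection is respected by a labeling of the vertices. The Unique Games Conjecture (Khot, 2002) states that for all $\zeta,\delta>0$ there is an $R$ for which it is $NP$-hard to distinguish value at least $1-\zeta$ from value at most $\delta$. A proof has recently been given in a preprint (OpenAI, 2026). We keep the statement as an explicit hypothesis.

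**Theorem 7.1.** *Assume the Unique Games Conjecture and $P\ne NP$. Fix $\rho,\beta,\gamma$ as in (3.1), and fix $\varepsilon>0$. No polynomial-time algorithm achieves either of the following on all feasible instances of compression at most $\rho$:*

*a) cost at most $\beta B$ and length at most $(\alpha(\gamma)-\varepsilon)T^*$, even if there are no time lags and all durations are at most $\varepsilon T^*$;*

*b) cost at most $\beta B$ and stretch at most $1/\gamma-\varepsilon$, with no bound on the length.*

Take $\beta=1$ and let $\rho$ grow. Under the same assumptions, it follows that neither the guarantee nor the stretch in Theorem 4.1 can be made constant.

As in Svensson (2013), we arrange long codes in layers and follow a quantile of the event times through the layers. A new difficulty is that the dummy edges cannot be bought off, although the game is only nearly satisfiable. We therefore need games whose degree does not depend on $\zeta$. The following expander argument adapts ideas of Reingold, Vadhan, and Wigderson (2002) and of Moshkovitz and Raz (2010).

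**Lemma 7.2.** *Assume the Unique Games Conjecture. For every $\delta>0$ there is a $D$ such that, for every $\zeta>0$ and a suitable $R$, it is $NP$-hard to distinguish $D$-regular unique games of value at least $1-\zeta$ from those of value at most $3\delta$.*

*Proof.* For some $D_0=D_0(\delta)$, one can construct in polynomial time $D_0$-regular multigraphs of every order whose non-trivial normalized eigenvalues have absolute value at most $\delta$. To obtain them, add loops to explicit constant-degree expanders (see Dinur, 2007) and take powers.

Start from a hard game with parameters $\zeta,\delta$. Replace each vertex $v$ by such an expander on its incidences $(v,e)$. For each old edge $e=vv'$, join every expander neighbor of $(v,e)$ to every expander neighbor of $(v',e)$, using the bijection of $e$. These joining edges form the new game, which is $D_0^2$-regular. Copying labels shows that the value does not decrease.

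Conversely, fix a labeling of the new game. Let $P_v\in\mathbb R^R$ be the distribution of the labels on the expander of $v$. Let $F_{v,e}$ be their distribution on the neighbors of $(v,e)$. The eigenvalue bound, applied to the indicator of each label, shows that $\|F_{v,e}-P_v\|_2^2$ is at most $\delta^2$ on average over $e$.

The fraction of satisfied edges is the average inner product of $F_{v,e}$ and $F_{v',e}$, with coordinates matched by the bijection. All these vectors have norm at most $1$. Replacing them by $P_v$ and $P_{v'}$ therefore changes the average by at most $2\delta$. The result is the expected value of a random labeling of the old game. So the value increases by at most $2\delta$. □

Write $[q]=\{0,\dots,q-1\}$. We use the following special case of Dinur, Mossel, and Regev (2009, Theorem 3.1).

**Lemma 7.3.** *For all $q\ge2$ and $\eta>0$ there is a number $I_0$, independent of $R$, with the following property. To every $F\subseteq[q]^R$ one can assign a set $I(F)$ of at most $I_0$ coordinates, compatibly with permutations of the coordinates. If $F$ and $F'$ have density at least $\eta$, and no $y\in F$ and $y'\in F'$ satisfy $\|y-y'\|_\infty\le1$, then $I(F)\cap I(F')\ne\emptyset$.*

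To obtain this form, apply their theorem to the indicators of $F,F'$ and to a symmetric lazy random walk on the path $[q]$. The set $I(F)$ consists of the coordinates of large low-degree influence.

*Proof of Theorem 7.1.* We may assume that $\varepsilon$ is small. We choose the following constants in order:

1. a large integer $m$ and a set $\mathcal K\subseteq\{m+1,\dots,\lfloor m/\gamma\rfloor\}$;
2. an integer $q$ and a small $\eta\le1/(3|\mathcal K|)$;
3. a large integer $P$;
4. the parameters $\delta,D,\zeta,R$ of Lemma 7.2.

For $k\in\mathcal K$ let $h(k)=\lceil k/\rho\rceil$, which is $0$ if $\rho=\infty$. Since $\gamma\ge1/\rho$, we have $h(k)\le m$. Let $q\ge2$ be a common multiple of the numbers $k-h(k)$.

Cut $[q]$ into blocks of $k-h(k)$ consecutive numbers. Let $\sigma_k$ be the permutation that rotates each block by $k-m$. Then $m+\sigma_k(y)-y$ equals $h(k)$ for a fraction

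$$b_k:=\frac{k-m}{k-h(k)}$$

of all $y\in[q]$, and it equals $k$ for the others. We let $\sigma_k$ act on $[q]^R$ coordinatewise.

*The project.* Let the game have vertex set $G$. The events are the triples $(i,v,y)$ with $0\le i\le P+m+1$, $v\in G$, and $y\in[q]^R$. A source and a sink are attached by dummy edges. There are three further kinds of edges.

* An activity of fixed duration $1$ and cost $0$ leads from $(i,v,y)$ to $(i+1,v,y)$. For part b) only, this pair also receives the maximal time lag $1$.
* A dummy edge leads from $(i,v,y)$ to $(i+1,v',y')$ if the game has an edge $vv'$, in either orientation, whose bijection $\phi$ satisfies $|y_l-y'_{\phi(l)}|\le1$ for all labels $l$.
* For $i<P$ and $k\in\mathcal K$, an activity leads from $(i,v,y)$ to $(i+m,v,\sigma_k(y))$. It has duration $k$ at cost $0$, or duration $h(k)$ at cost $1/(P|G|q^R)$.

The compression is at most $\rho$. The budget is $B=\sum_{k\in\mathcal K}b_k+\eta$.

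*Games of value at least $1-\zeta$.* Let $l$ be an optimal labeling. Let $\operatorname{dist}(v)$ be the distance in the game from $v$ to the nearest end of a violated edge. Put

$$\pi(i,v,y)=i+\min\{y_{l(v)},\operatorname{dist}(v)\}.$$

Edges of the first kind have difference exactly $1$. Along an edge of the second kind, the minimum changes by at most $1$. Indeed, both of its arguments do so if the edge of the game is satisfied, and otherwise it is $0$ at both ends. Edges of the third kind have difference at least $h(k)$. If $\operatorname{dist}(v)\ge q$, their difference is $k$ for all but a fraction $b_k$ of the vectors $y$.

The fraction of vertices with $\operatorname{dist}(v)<q$ is at most $\zeta(D+1)^{q+1}$. We choose $\zeta$ to make this at most $\eta/|\mathcal K|$. Then the instance is feasible, and $P\le T^*\le P+m+q$.

*Games of value at most $3\delta$.* Consider any realization and any schedule $\pi$ for it. Let $\operatorname{lo}(i,v)$ be the least number such that $\{y\mid\pi(i,v,y)\le\operatorname{lo}(i,v)\}$ has density at least $\eta$. Let $\operatorname{hi}(i,v)$ be the largest number such that $\{y\mid\pi(i,v,y)\ge\operatorname{hi}(i,v)\}$ has density at least $\eta$. Then $\operatorname{lo}\le\operatorname{hi}$.

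Give $v$ the list of all coordinates that Lemma 7.3 assigns to these sets, over all $i$. The list has at most $I_1=2(P+m+2)I_0$ entries.

Call an edge $vv'$ of the game *crossed* if $\operatorname{hi}(i,v)>\operatorname{lo}(i+1,v')$ for some $i$ and one of its orientations. In that case no dummy edge leads from the upper set of $(i,v)$ to the lower set of $(i+1,v')$. By Lemma 7.3, the bijection matches an entry of one list to an entry of the other. Random labels from the lists thus satisfy each crossed edge with probability at least $I_1^{-2}$.

Take $3\delta=\eta/I_1^2$. Then at most a fraction $\eta$ of the edges are crossed. By regularity, all but a fraction $\eta$ of the vertices lie on an edge that is not crossed. Call these vertices *good*. If $v$ is good and $vv'$ is such an edge, then for all $i\le P+m-1$

$$\operatorname{hi}(i,v)\le\operatorname{lo}(i+1,v')\le\operatorname{hi}(i+1,v')\le\operatorname{lo}(i+2,v).$$

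For $i<P$ put $a(i,v)=\operatorname{lo}(i+m+2,v)-\operatorname{lo}(i,v)$. The edges of the first kind give $a(i,v)\ge m$.

Let $v$ be good. Since $\sigma_k$ is a permutation, the activity of type $k$ starting at $(i,v,y)$ has difference at most

$$\operatorname{hi}(i+m,v)-\operatorname{lo}(i,v)\le a(i,v)$$

for all but a fraction $2\eta$ of the vectors $y$. If $k>a(i,v)$, all these activities must be shortened.

*Part a).* Take $\mathcal K=\{m+1,\dots,\lfloor m/\gamma\rfloor\}$. As $m\to\infty$,

$$\beta B=\frac m{1-\gamma}\int_1^{1/\gamma}\Big(1-\frac1z\Big)dz+o(m)=m\Big(\frac1\gamma-\alpha(\gamma)\Big)+o(m).$$

Choose $P$ so large that $m/\gamma\le\varepsilon P$ and $(\alpha(\gamma)-\varepsilon)(P+m+q)\le(\alpha(\gamma)-\varepsilon/2)P$.

Suppose that the game has value at most $3\delta$ and that the schedule has length at most $(\alpha(\gamma)-\varepsilon/2)P$. By telescoping, the average of $a(i,v)$ over $i<P$ is at most $(m+2)(\alpha(\gamma)-\varepsilon/2)$. At least $m/\gamma-1-a(i,v)$ members of $\mathcal K$ exceed $a(i,v)$. The cost is therefore at least

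$$\frac m\gamma-1-(m+2)\Big(\alpha(\gamma)-\frac\varepsilon2\Big)-3\eta|\mathcal K|,$$

which exceeds $\beta B$ for large $m$. An algorithm as in a) would thus distinguish the two kinds of games.

*Part b).* Take $\mathcal K=\{k\}$ with $k=\lfloor(1/\gamma-\varepsilon/2)m\rfloor$. As $m\to\infty$, the number $\beta b_k$ tends to a limit smaller than $1$. For large $m$ and small $\eta$ we therefore have $\beta B<1-3\eta$ and $(m+2)(1/\gamma-\varepsilon)<k$.

Stretch at most $1/\gamma-\varepsilon$ implies $a(i,v)\le(m+2)(1/\gamma-\varepsilon)<k$ for all $i$ and $v$. If the game has value at most $3\delta$, the cost is then at least $1-3\eta>\beta B$. So an algorithm as in b) would also distinguish the two kinds of games. □
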